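# A short proof of the approximation bound for maximum weight branchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Let G be a simple directed graph with nonnegative edge weights, and let G_k keep only the k heaviest edges entering each vertex. Bagchi, Bhargava and Suel showed that, for 1 ≤ c ≤ k, passing from G to G_k preserves at least a fraction 1 − 1/(k − c + 2) of the maximum weight of c edge-disjoint branchings. For a single branching the fraction is k/(k + 1). We give a short proof from first principles. It chooses the roots of each new branching in advance and obtains the edges from one graph search, so it needs no local transformations and no charging scheme. A separate argument, which uses classical polyhedral results, improves the fraction to the best possible value k/(k + 1) for every c ≤ k.

## 1. Introduction

A *branching* in a directed graph is a set of edges that contains no cycle and enters each vertex at most once. Let G be a simple directed graph with nonnegative weights, and let G_k be the subgraph formed by the k heaviest edges entering each vertex. Write opt_c for the largest total weight of c edge-disjoint branchings. Bagchi, Bhargava and Suel [1] proved that, for 1 ≤ c ≤ k,

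$$\mathrm{opt}_c(G_k)\ \ge\ \Bigl(1-\frac1{k-c+2}\Bigr)\,\mathrm{opt}_c(G).$$

In particular, a few edges per vertex suffice to find a nearly optimal branching, however dense G may be. The purpose of this note is to give a simpler proof of this inequality.

### 1.1. The application and the earlier proof

The question comes from the compression of file collections [8]. The vertices are files, and the weight of (u, v) is the space saved by encoding v relative to u. A choice of reference files can be decoded exactly when it forms a branching. Finding a weight requires running the compressor, so one would like to examine only the k best references for each file. The theorem bounds the savings lost by doing so.

The only earlier proof we know is the one in [1]. It takes optimal branchings one at a time and repairs each from the leaves upward. Every edge outside G_k is removed by one of two transformations, the second of which has two subcases. Each loss is charged to a group of k − c + 2 edges. One must then argue that no edge is charged twice as the branching changes.

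We keep two ideas from that proof: the branchings are treated one at a time, and a loss is bounded by the least of k − c + 2 or more weights. The simplification comes from moving the weights of the old branching to the vertices. We form an auxiliary graph in which every edge weighs at least as much as its head. The loss of any branching in that graph is then at most the weight of its roots, so only the roots have to be chosen with care. We take a lightest vertex from each source strong component. These components are disjoint, so double counting cannot occur.

The fact that one vertex from each source component suffices to reach the whole graph is classical [7], and we reprove it where it is used. Source components, and the choice of a root in each, also appear in the optimum branching algorithms of Tarjan [10] and of Camerini, Fratta and Maffioli [2].

The complete proof is in Section 2.2 and relies on no cited result. The remaining parts are supplements. Section 2.3 determines the best constant for several branchings. Section 3 recovers the bound of [1] for one undirected forest and gives a counterexample to the extension to several forests stated there.

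## 2. Maximum weight branchings

Throughout this section G = (V, E) is a finite directed graph with weights w(e) ≥ 0. It is *simple*: there are no loops or parallel edges, although (u, v) and (v, u) may both be present. This is also the setting of [1], whose proof uses the fact that edges entering a vertex have distinct tails. A *root* of a branching B is a vertex of V that no edge of B enters. For a function f and a set X we write f(X) for the sum of f over X.

Fix an integer k ≥ 1. At each vertex select the k heaviest entering edges, with ties resolved in any way, or all entering edges if there are fewer than k. The selected edges are *heavy* and form G_k. The others are *light*. (In [1], in-degrees below k are padded with edges of weight zero, which changes no optimum.) We use only the following property.

> (∗) If a light edge e enters v, then exactly k heavy edges enter v, and each has weight at least w(e).

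We first state the result for one branching. It is the case c = 1 of Theorem 2.2, which is proved below.

**Theorem 2.1** ([1]). *Let G be a simple directed graph with nonnegative weights, and let k ≥ 1. Then opt₁(G_k) ≥ (k/(k + 1)) · opt₁(G).*

### 2.1. Tightness of the approximation

As observed in [1], the constant cannot be improved. Take a set K of k + 1 vertices, with an edge of weight 1 for every ordered pair of distinct vertices. Add a vertex z with an edge of weight 1 − ε to each vertex of K, where 0 < ε < 1.

Only the edges inside K are heavy, so a branching in G_k weighs at most k. For any v ∈ K, the edge (z, v) and the k edges leaving v form a branching B_v in G of weight k + 1 − ε. The ratio k/(k + 1 − ε) tends to k/(k + 1) as ε → 0.

### 2.2. Maximum weight edge-disjoint branchings

Following [1], a *c-EDB* is a family of c pairwise edge-disjoint branchings, and its weight is the sum of their weights. Edmonds [4] characterized when such a family exists with prescribed roots. For algorithms, see Gabow [6] and the recent work of Zhou [11].

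**Theorem 2.2** ([1]). *Let G be a simple directed graph with nonnegative weights, and let 1 ≤ c ≤ k. Then*

$$\mathrm{opt}_c(G_k)\ \ge\ \Bigl(1-\frac1{k-c+2}\Bigr)\,\mathrm{opt}_c(G).$$

**Proof.** Put d = k − c + 1, and let B be any member of a c-EDB. We find a branching F of heavy edges, disjoint from the other c − 1 members, with w(F) ≥ (1 − 1/(d + 1)) w(B). Replacing the members of an optimal c-EDB in this way, one after another, proves the theorem.

The other members use at most c − 1 edges entering any vertex. So by (∗) we can replace each light edge of B by d heavy edges that have the same head and lie in no other member. Do this for all light edges of B, keep its heavy edges, and call the resulting graph on V by the name D. Let p(v) be the weight of the edge of B entering v, with p(v) = 0 if v is a root of B. Then p(V) = w(B), and every edge of D entering v weighs at least p(v).

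Call a nonempty set of vertices *closed* if no edge of D enters it from outside. Let S₁, …, S_m be the minimal closed sets. They are pairwise disjoint, because a nonempty intersection of closed sets is closed. Choose r_j ∈ S_j with p(r_j) smallest. We claim that

$$p(r_j)\ \le\ \frac{p(S_j)}{d+1}. \tag{1}$$

Start anywhere in S_j and walk backward along heavy edges of B for as long as possible. The walk ends because B is acyclic, and it stays in S_j because these edges belong to D. If it ends at a root of B, then p(r_j) = 0. Otherwise it ends at the head of a light edge of B. Then S_j contains that vertex and its d in-neighbors in D, so |S_j| ≥ d + 1. In both cases (1) holds.

Every vertex is reachable in D from {r₁, …, r_m}, since otherwise the unreachable vertices would form a closed set containing no r_j. A breadth-first search of D, started from all the r_j at once, therefore yields a branching F whose roots are exactly r₁, …, r_m. By (1) and the disjointness of the S_j,

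$$w(F)\ \ge\ p(V)-\sum_{j=1}^m p(r_j)\ \ge\ p(V)-\frac{p(V)}{d+1}\ =\ \Bigl(1-\frac1{d+1}\Bigr)\,w(B). \qquad\square$$

### 2.3. The best constant for edge-disjoint branchings

The dependence on c disappears if all the branchings are treated together. Unlike the proof above, this argument uses a substantial known result. Let δ⁻(v) be the set of edges entering v, and let E[S] be the set of edges with both ends in S.

**Fact.** *In a directed graph (V, E), a vector x ∈ [0, 1]^E is a convex combination of incidence vectors of edge sets of c-EDBs if*

$$x(\delta^-(v))\le c\quad(v\in V),\qquad x(E[S])\le c\,(|S|-1)\quad(\emptyset\ne S\subseteq V).$$

This combines three classical theorems. By Frank [5], an edge set splits into c branchings if and only if its in-degrees are at most c and it splits into c forests of the underlying multigraph. Each of these two conditions defines a matroid. Within [0, 1]^E, the two families of inequalities describe the respective matroid polytopes, the second by the matroid union theorem [9, Chapter 42]. Finally, by Edmonds [3], the intersection of two matroid polytopes is the convex hull of the common independent sets.

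**Theorem 2.3.** *Let G be a simple directed graph with nonnegative weights, and let 1 ≤ c ≤ k. Then opt_c(G_k) ≥ (k/(k + 1)) · opt_c(G). The constant is best possible for all such c and k.*

**Proof.** Let A be the edge set of an optimal c-EDB in G, and let H be its set of heavy edges. Let h(v) and ℓ(v) count the heavy and the light edges of A entering v, so that h(v) + ℓ(v) ≤ c ≤ k.

Define y = 1 on H. Whenever ℓ(v) > 0, put y = ℓ(v)/(k − h(v)) on each of the k − h(v) heavy edges outside H that enter v. Put y = 0 elsewhere. Then 0 ≤ y ≤ 1 and y(δ⁻(v)) ≤ c for all v. By (∗), we also have Σ_e w(e)y(e) ≥ w(A). The bound follows by applying the Fact in G_k to x = ky/(k + 1), once we show that

$$y(E[S])\ \le\ \Bigl(1+\frac1k\Bigr)\,c\,(s-1)\qquad\text{whenever } s=|S|\ge1. \tag{2}$$

For s ≥ k + 1, inequality (2) follows from y(E[S]) ≤ cs. So let s ≤ k, and put t = (s − 1)/k < 1. For v ∈ S let a(v) ≤ h(v) be the number of edges of H from S to v. Since H is a union of c branchings, a(S) ≤ c(s − 1).

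At most s − 1 − a(v) other edges go from S to v. If ℓ(v) > 0, each has y-value at most

$$\frac{c-h(v)}{k-h(v)}\ \le\ \frac{c-a(v)}{k-a(v)},$$

so their total y-value is at most

$$(c-a(v))\,\frac{s-1-a(v)}{k-a(v)}\ \le\ (c-a(v))\,t.$$

If ℓ(v) = 0, their total is zero, which is again at most (c − a(v))t. Summing over v ∈ S gives

$$y(E[S])\ \le\ (1-t)\,a(S)+tcs\ \le\ (1-t)\,c(s-1)+tcs\ =\ c(s-1)+tc,$$

which is (2).

For tightness, take the graph of Section 2.1. Any c of the branchings B_v are edge-disjoint and have total weight c(k + 1 − ε), while a c-EDB in G_k weighs at most ck. □

## 3. Maximum weight spanning forests

Now let G be undirected. Each vertex selects its k heaviest incident edges, or all of them if there are fewer than k. The subgraph G_k consists of the edges selected by at least one end.

**Corollary 3.1** ([1]). *Let G be a simple undirected graph with nonnegative weights, and let k ≥ 1. Then G_k contains a forest whose weight is at least k/(k + 1) times that of any forest in G.*

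**Proof.** Replace each edge uv by (u, v) and (v, u), both of the same weight as uv. Declare (u, v) heavy if v selected uv. A maximum weight forest of G becomes a branching when each of its trees is oriented away from a root. Theorem 2.1 gives a branching of heavy edges with at least k/(k + 1) of its weight. Forgetting directions turns that branching into a forest of the same weight in G_k. □

This reduction does not extend to several forests, because two edge-disjoint branchings may use opposite orientations of one edge. Corollary 3.2 of [1] asserts the factor 1 − 1/(k − c + 2) for c edge-disjoint forests, but it fails for k = 3 and c = 2, where that factor is 2/3.

To see this, take a complete graph on the vertices 1, …, 5 with all weights 19. Join each of these vertices to three new vertices of its own by edges of weight 20, and join all remaining pairs by edges of weight 0. The only edges of positive weight in G₃ are the fifteen of weight 20, so G₃ has total weight 300. In G, let one forest consist of those fifteen edges and the path 1, 2, 3, 4, 5. Let the other be the path 1, 3, 5, 2, 4. These forests are edge-disjoint and have total weight 452, and 300 < (2/3) · 452. The example does not affect the directed theorems of [1].
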